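# Rarely Far from Fair: The Price of Exact Parity for Random Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy a deterministic linear classifier must give up to satisfy demographic parity exactly, without access to the sensitive attribute. Let the features be unit vectors in $\mathbb R^d$ with a density, and let $\Lambda$ be the largest eigenvalue of their second moment. A standard normalization makes $\Lambda=1/d$. For any $k+1\le d$ fixed groups and a target classifier through the origin with Gaussian weights, we show that exact parity costs $O(\sqrt{k\Lambda})$ in expectation. In the worst case over populations this is optimal, even among randomized classifiers that see the attribute. The fair classifier can be found with $d^{O(k)}$ searches in subspaces of dimension $k+1$. For two groups, each search is a bisection.

For arbitrary labels, we round any solution of the non-convex probit relaxation to one linear classifier in polynomial time. Its true error and group-weighted rates match the relaxed ones up to $O(k\Lambda\log(2/\Lambda))$ in expectation. This needs no margin assumption and is optimal up to the logarithm.

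## 1. Introduction

A classifier satisfies *demographic parity* when it accepts the same fraction of every group. A lender or an employer who wants this property often has further requirements. The decision should not depend on a coin flip, it should not read group membership, and it should come from a simple model, such as a linear function of fixed features.

Most accuracy guarantees drop one of these requirements. Classical post-processing reads the sensitive attribute (Hardt et al., 2016; Xian et al., 2023). Reductions to cost-sensitive learning return random mixtures (Agarwal et al., 2018). Hashing removes the randomness but leaves the linear class (Cotter et al., 2019). Direct methods keep all three requirements, but they relax the fairness constraint (Zafar et al., 2017; Donini et al., 2018).

**Motivation: search gives fairness, but not accuracy.** Lohaus et al. (2020) showed that a classifier can satisfy a relaxed constraint and remain very unfair. Their method SearchFair reaches true parity for two groups by bisection, provided that classifiers favouring each group are available. They point out that this says nothing about accuracy. Their theorem on the existence of a fair and accurate classifier assumes that the similarity function already defines an accurate, nearly fair separator with a margin.

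Some assumption is needed, since for certain targets every fair linear classifier is useless. We show that, on well-spread features, such targets are exponentially rare among classifiers through the origin, whatever the groups are.

**Contributions.** We work with unit feature vectors whose second moment has largest eigenvalue $\Lambda$, and with $k+1$ groups.

- If the features have a density and $d>k$, a Gaussian target through the origin can be made exactly fair by changing an expected $O(\sqrt{k\Lambda})$ fraction of its predictions (Theorem 1). The proof is an algorithm. It takes any search that finds fair classifiers in small subspaces, however inaccurate, and turns it into one with this accuracy.
- For all labels and acceptance rates, a sequence of linear relaxations rounds the probit relaxation with expected total error $O(k\Lambda\log(2/\Lambda))$, in time polynomial in $d$ and $k$ (Theorem 2).
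- For two groups and features with a density, a fair solution of the probit relaxation can be rounded to any unfairness $\tau$, at an expected cost of $O(\sqrt{\Lambda\log(3/\tau)})$ in accuracy (Theorem 3).
- The first bound is optimal in the worst case, and the second is optimal up to the logarithm. For three groups, exact parity by a linear classifier can be impossible at every acceptance rate other than $0$, $1/2$ and $1$ (Proposition 1).

## 2. Problem Setting

Let $\mathcal D$ be a distribution of examples $z=(x,s,y)$. Here $x$ is a unit vector in $\mathbb R^d$, the group $s\in\{0,\dots,k\}$ takes each value $a$ with probability $p_a>0$, and $y\in\{-1,1\}$. We allow $\mathcal D$ to be the empirical distribution of a sample. We say that $x$ *has a density* if it has one with respect to the uniform measure on the sphere.

We write $\gamma=\mathcal N(0,I_d)$, and $\Phi,\varphi$ for the standard normal distribution function and density. The letter $C$ denotes universal constants. Algorithms use real arithmetic, draw Gaussian vectors, and evaluate expectations under $\mathcal D$.

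**Classifiers.** Fix an *offset* $m(x)=\langle u,x\rangle+b$. The vector $w$ defines the linear classifier that accepts $x$ when $m(x)+\langle w,x\rangle>0$. The case $m=0$ gives the classifiers through the origin. The *disagreement*

$$\rho_m(w,w')=\mathbb P_x\big[\text{exactly one of } w,w' \text{ accepts } x\big]$$

is a pseudometric. For any labels, it bounds the difference between the two error rates.

**Demographic parity.** Let $q_a(w)$ be the acceptance rate of group $a$. We call $w$ *$\tau$-fair* if any two rates differ by at most $\tau$, and *fair* if they are all equal. For two groups, $\mathrm{DDP}=q_1-q_0$. For $m=0$, the *price of fairness* of a target $g$ is

$$\pi(g)=\inf\{\rho_0(g,w): w \text{ is fair}\}.$$

**Spread of the features.** Our bounds depend on the features only through

$$\Lambda=\lambda_{\max}\big(\mathbb E[xx^\top]\big)\ge 1/d .$$

We assume $\Lambda<1$ and put $J=\lceil\log_2(1/\Lambda)\rceil$. For a normalized kernel on $n$ points, $\Lambda$ is the top eigenvalue of the Gram matrix divided by $n$.

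If $x$ has a density, there is an invertible matrix $A$ such that $Ax/|Ax|$ has $\Lambda=1/d$ (Dümbgen, 1998; see Forster, 2002, for finite sets). This map preserves the family of classifiers through the origin. When it is used, Gaussian targets refer to the new coordinates.

## 3. Where Existing Arguments Stop

### 3.1. Relaxations

**Small unfairness does not imply a small price.**

*Example 1.* Take two groups of equal mass with densities $1\pm\varepsilon x_1$ on the sphere. Then $\Lambda=1/d$ and every classifier is $\varepsilon$-fair. A non-constant linear classifier accepts a cap whose centroid is a positive multiple of its weight vector $w$. It is therefore fair only if $w_1=0$. Every fair linear classifier is thus invariant under $x_1\mapsto-x_1$, and it disagrees with the target $e_1$ on half of the population.

**One linear relaxation does not help, even on random targets.** The relaxations of Zafar et al. (2017) and Donini et al. (2018) equalize the mean scores of the groups.

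*Example 2.* Let $d=2n$. In each of $n$ orthogonal planes, place three unit vectors at angles of $120^\circ$. Group $0$ is uniform on these vectors and group $1$ on their negatives. Then $\Lambda=1/d$. Both group means vanish, so every $w$ satisfies the relaxation. For $g\sim\gamma$, however, $3n\,\mathrm{DDP}(g)$ is a sum of $n$ independent signs. Khintchine's inequality gives $\mathbb E|\mathrm{DDP}(g)|\ge 1/(3\sqrt d)$.

**Guarantees for smooth relaxations need a margin.** Sigmoid relaxations work well in practice (Bendekgey & Sudderth, 2021). The bounds of Yao et al. (2024) and Khatti et al. (2025) relate them to true fairness when nearly all points are far from the boundary. Song et al. (2026) study Fisher consistency, which concerns unrestricted scores. Woodworth et al. (2017) give evidence that optimizing a linear predictor under a true equalized odds constraint is hard in the worst case.

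### 3.2. Concentration and Waists

The closest geometric result is Gromov's waist theorem (Gromov, 2003), in its version for odd maps (Akopyan & Karasev, 2018, Theorem 4.1). It implies that most directions are within angle $O(\sqrt{k/d})$ of a fair direction. For uniformly distributed features, this already gives the existence part of Theorem 1.

For general features, angles do not control disagreement at the same order. If $x$ is uniform on the standard basis, a perturbation of $g\sim\gamma$ of constant length can flip about $d^{2/3}$ of the $d$ predictions. The proof of the waist theorem also gives no efficient algorithm.

Computational concentration of measure (Etesami et al., 2020; Beigi et al., 2025) moves a random point into a set of measure $p$ in time polynomial in $1/p$. The set of exactly fair classifiers typically has measure zero. We therefore need a waist inequality that holds for the disagreement and comes with an algorithm.

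## 4. New Approach with Guaranteed Fairness and Accuracy

In this section $m=0$. We start from a search that is only asked to be fair.

**Definition 1 (Slice search).** *A slice search is a measurable map $\theta$ that assigns a unit vector $\theta(G)\in\mathbb R^{k+1}$ to each matrix $G\in\mathbb R^{d\times(k+1)}$. It is $\tau$-fair if $G\theta(G)$ is $\tau$-fair for almost every $G$.*

For two groups, one can bisect along a half circle from a vector to its negative. This is the search step of SearchFair, and here the opposite signs of the DDP at the two ends are automatic.

**Theorem 1 (Price of exact parity).** *Let $m=0$ and $d>k$.*

(i) *If $x$ has a density, a $0$-fair slice search exists.*

(ii) *For any $\mathcal D$, let a $\tau$-fair slice search be given. On input $g\sim\gamma$, Algorithm 2 uses $d^{O(k)}$ searches and arithmetic operations. Its output $W$ is almost surely $\tau$-fair, and*

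$$\mathbb E\,\rho_0(g,W)\le C\sqrt{k\Lambda}.$$

*In particular, if $x$ has a density, then $\mathbb E\,\pi(g)\le C\sqrt{k\Lambda}$.*

All proofs are in Appendix B. The accuracy bound does not depend on $\tau$, on the sizes of the groups, or on how the groups are arranged.

For two groups and a sample without parallel points, the predictions almost surely change one at a time along the half circle. Sorting then gives a $(1/n_{\min})$-fair search, where $n_{\min}$ is the size of the smaller group. In this case the whole algorithm runs in polynomial time.

A fair vector in a random slice through $g$ is usually far from $g$, so the algorithm uses the searches to steer. It reveals $g$ gradually, as the end point of a Brownian path, and adds a drift towards points that the search would return. Two facts control the cost.

1. A drift that does not know the future of the path flips few predictions (Lemma 1).
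2. The outputs of any slice search are spread widely enough to be reached with a small drift (Lemma 4).

The price is also concentrated. As a result, the groups may depend on the target to a limited extent.

**Corollary 1 (Expensive targets are rare).** *Let $m=0$, $d>k$ and $g\sim\gamma$, and let $x$ have a density.*

(i) *For all $t>0$, $\ \mathbb P\big[\pi(g)\ge C\sqrt{k\Lambda}+t\big]\le e^{-t^2/(C\Lambda)}$.*

(ii) *Fix the law of $x$. Let the law of $s$ given $x$ be selected by a discrete random variable $\Xi$ that has mutual information $I$ with $g$. Then $\mathbb E\,\pi(g)\le C\sqrt{(k+I)\Lambda}$.*

For $\Lambda=1/d$ and $k\ll d$, a constant expected price thus requires the groups to carry $\Omega(d)$ bits about the target.

The same concentration argument shows that a Gaussian target typically accepts a fraction $1/2\pm O(\sqrt\Lambda/p_a)$ of group $a$. So Theorem 1 concerns overall acceptance rates near one half. For large groups it removes an unfairness that is already small, which by Example 1 need not be cheap.

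## 5. Towards Arbitrary Labels and Acceptance Rates

We now allow any offset $m$. The *probit relaxation* replaces $\mathbb I_{m(x)>0}$ by $\Phi(m(x))$. This is the probability that $g\sim\gamma$ accepts $x$ (Langford & Shawe-Taylor, 2002). The results below therefore have two readings. The vector $g$ may be a random target, or it may be drawn by a learner who wants to round a relaxed solution $m$.

Let $c(z)\in\mathbb R^\ell$ satisfy $\|c(z)\|_1\le1$. Define the true and relaxed statistics

$$S(w)=\mathbb E\big[c(z)\,\mathbb I_{m(x)+\langle w,x\rangle>0}\big],\qquad \widetilde S=\mathbb E\big[c(z)\,\Phi(m(x))\big].$$

Algorithm 3 reveals $g$ in small increments and projects each one onto a linear relaxation of these statistics. For constant $m$, the first relaxation is the usual constraint on mean scores. Later ones give more and more weight to points near the current boundary.

**Theorem 2 (Repeated linear relaxations).** *For any $\mathcal D$, $m$ and $c$, and on input $g\sim\gamma$, Algorithm 3 makes $O(\Lambda^{-2}J)$ projections and returns $W$ with*

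$$\mathbb E\,\|S(W)-\widetilde S\|_1\le 2\ell\Lambda J,\qquad \mathbb E\,\rho_m(g,W)\le C\sqrt{\ell\Lambda}.$$

For instance, take $m=\Phi^{-1}(q)$ and let $c$ be the indicator vector of the group. Then

$$\mathbb E\sum_a p_a|q_a(W)-q|\le2(k+1)\Lambda J .$$

In Example 2 with groups of equal mass, the unfairness drops from order $d^{-1/2}$ to $O(d^{-1}\log d)$.

For arbitrary labels, define the *profile* of a classifier as the vector of the $2k+2$ probabilities $\mathbb P[\text{accept},\,s=a,\,y=y']$. It determines the error, the acceptance rates and the true positive rates.

**Corollary 2 (The probit relaxation is nearly exact).** *For any $\mathcal D$ and any $m$, Algorithm 3, run on a fresh $g\sim\gamma$, returns a deterministic linear classifier whose profile is within expected $\ell_1$ distance $4(k+1)\Lambda J$ of the relaxed profile of $m$. Conversely, the profile of every linear classifier is a limit of relaxed profiles.*

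The relaxation is not convex, and we make no claim about solving it globally. The corollary applies to whichever solution an optimizer finds. For two groups, the remaining unfairness can be made as small as desired.

**Theorem 3 (Two groups, any offset).** *Let $k=1$, let $x$ have a density, and suppose that $\mathbb E[\Phi(m(x))\mid s=0]=\mathbb E[\Phi(m(x))\mid s=1]$. For $\tau\in(0,1]$ and $g\sim\gamma$, one can compute a $\tau$-fair $W$ with*

$$\mathbb E\,\rho_m(g,W)\le C\sqrt{\Lambda\log(3/\tau)},$$

*using $\mathrm{poly}(d,1/\tau)$ evaluations of the DDP followed by one bisection. For any labels, the expected error of $W$ exceeds the relaxed error of $m$ by at most the same amount.*

## 6. Limits

**Proposition 1 (Lower bounds).** *In parts (i) and (ii), let $k+1$ divide $d$.*

(i) *There is a population with a density and $\Lambda=1/d$ on which the best fair classifier disagrees with a Gaussian target through the origin on at least $\frac15\sqrt{(k+1)\Lambda}$ of the points, in expectation. This holds even if the classifier is non-linear, is randomized, and sees $s$.*

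(ii) *There are $\mathcal D$, $m$ and $c$ with $\ell=k+1$ and $\Lambda=1/d$ such that $\|S(w)-\widetilde S\|_1\ge\ell\Lambda/2$ for all $w$.*

(iii) *For every $d\ge3$, there are three groups with densities and $\Lambda\le2/d$ such that every fair linear classifier, with any intercept, has acceptance rate $0$, $1/2$ or $1$.*

Part (i) shows that, for Gaussian targets through the origin and worst-case populations, being linear, deterministic and blind to the attribute costs only a constant factor. Part (iii) explains why exact parity for many groups is stated only for $m=0$.

## 7. Conclusion

On well-spread features with a density, almost every linear classifier through the origin is close to an exactly fair one. Low-dimensional searches are enough to find it, at the optimal worst-case price. For arbitrary labels, the probit relaxation predicts what a deterministic linear classifier can achieve, up to nearly $k\Lambda$.

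The algorithm behind Theorem 1 is polynomial for fixed $k$, but we have not tried to make it practical. We leave open whether its exponential dependence on $k$ can be avoided when $k\ll d$, and whether the logarithm in Theorem 2 is needed.

## A. Algorithms

A *test* is a randomized procedure that accepts or rejects a vector. When it accepts, it may return a certificate. The subroutine $\mathrm{Complete}(t,w)$ draws vectors from $\mathcal N(w,(1-t)I)$ until one is accepted. It returns that vector with its certificate.

**Algorithm 1 (Steer).**

*Input:* a vector $g$, a test that accepts a draw from $\gamma$ with probability at least $p$, and $\varepsilon\in(0,1/2]$.

1. Put $M=\lceil d/(p\varepsilon^4)\rceil$, $T=1-\varepsilon^2$, $\delta=T/M$ and $X_0=0$. Draw a Brownian bridge $\beta$ on $[0,1]$ from $0$ to $g$.
2. For $t=0,\delta,\dots,T-\delta$, let $\bar w$ be the average of $M$ runs of $\mathrm{Complete}(t,X_t)$, and set
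$$\widehat V_t=\frac{\bar w-X_t}{1-t},\qquad X_{t+\delta}=X_t+\beta_{t+\delta}-\beta_t+\delta\widehat V_t .$$
3. Return $\mathrm{Complete}(T,X_T)$.

The algorithm aborts if it needs more than $(M^2+1)/(p\varepsilon)$ tests.

**Nets.** For $j\ge1$, let $\mathcal A_j$ be a $2^{-j}$-net of the unit sphere of $\mathbb R^{k+1}$ with $|\mathcal A_j|\le(5\cdot2^j)^{k+1}$. A maximal $2^{-j-1}$-separated subset of a fine grid on the sphere has this property. Then $\log|\mathcal A_j|\le5kj$. Let $\theta_j(G)$ be the point of $\mathcal A_j$ nearest to $\theta(G)$, with a fixed rule for ties.

**Algorithm 2 (SteerFair).**

*Input:* a vector $g$ and a slice search $\theta$.

1. Define a test as follows. Given $w$, draw $\alpha$ uniformly from $\mathcal A_J$ and a standard Gaussian matrix $G'$. Put $G=w\alpha^\top+G'(I-\alpha\alpha^\top)$. Accept if $\theta_J(G)=\alpha$, with certificate $G\theta(G)$.
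2. Run Algorithm 1 with $p=1/|\mathcal A_J|$ and $\varepsilon=\sqrt\Lambda/2$, and return the certificate.
3. If Algorithm 1 aborts, return $G\theta(G)$ for a fresh Gaussian matrix $G$.

**Algorithm 3 (Repeated linear relaxations).**

*Input:* $g$, $m$ and $c$.

1. Put $N=4^J$, $n=JN$, $v_i=4^{-i/N}$ and $w_0=0$. Draw a Brownian bridge $B$ on $[0,1]$ from $0$ to $g$.
2. For $i=0,\dots,n-1$, let $\Pi_i$ be the orthogonal projection onto the row space of
$$A_i=\mathbb E\Big[c(z)\,\varphi\Big(\frac{m(x)+\langle w_i,x\rangle}{\sqrt{v_{i+1}}}\Big)\,x^\top\Big].$$
Set $w_{i+1}=w_i+(I-\Pi_i)\xi_i$, where $\xi_i=B_{1-v_{i+1}}-B_{1-v_i}$.
3. Return $W=w_n+B_1-B_{1-v_n}$.

When $g\sim\gamma$, the bridges in Algorithms 1 and 3 are standard Brownian motions.

## B. Proofs

Throughout, $t_j=1-4^{-j}$, and $\zeta\sim\gamma$ is independent of everything else. We use the inequality

$$2\Phi(r)(1-\Phi(r))\le\tfrac12e^{-r^2/2}.\tag{1}$$

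It holds because a square contains its inscribed disc, so that $(2\Phi(r)-1)^2\ge1-e^{-r^2/2}$.

### B.1. Adapted Perturbations Flip Few Predictions

**Lemma 1.** *Let $B$ be a Brownian motion in $\mathbb R^d$ for a filtration $(\mathcal F_t)$. Let $W=B_1+\sum_{j\ge1}\Delta_j$, where $\Delta_j$ is $\mathcal F_{t_j}$-measurable and $\mathbb E|\Delta_j|^2\le Kj4^{-j}$. Then $\mathbb E\rho_m(B_1,W)\le C\sqrt{K\Lambda}$ for every offset $m$.*

*Proof.* Fix $x$. Put $Y=m(x)+\langle B_1,x\rangle$ and $Y_j=m(x)+\langle B_{t_j},x\rangle$. Given $\mathcal F_{t_j}$, the variable $Y$ has law $\mathcal N(Y_j,4^{-j})$. Hence, for all $r\ge0$,

$$\mathbb P\big[|Y|\le r\mid\mathcal F_{t_j}\big]\le r\psi_j,\qquad \psi_j=\min\{2^j,\ 2/|Y_j|\}.$$

The first bound follows from the maximum of the density. The second is trivial if $r\ge|Y_j|/2$. Otherwise, the density on $[-r,r]$ is at most $2^j\varphi(2^j|Y_j|/2)\le2\varphi(1)/|Y_j|$.

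Since $Y_j$ has variance at least $3/4$, its density is at most $1/2$. Thus

$$\mathbb E\psi_j^2\le\tfrac12\int\min\{4^j,4/r^2\}\,dr=4\cdot2^j .$$

If $B_1$ and $W$ disagree at $x$, then $|Y|\le\sum_j|\langle\Delta_j,x\rangle|$. As $\sum_j1/(j(j+1))=1$, some $j$ then satisfies $|Y|\le j(j+1)|\langle\Delta_j,x\rangle|$. The right side is $\mathcal F_{t_j}$-measurable, so

$$\mathbb P[\text{disagreement at }x]\le\sum_j j(j+1)\,\mathbb E\big[|\langle\Delta_j,x\rangle|\,\psi_j\big].$$

We average over $x$, apply the Cauchy–Schwarz inequality, and use $\mathbb E_x\langle\Delta_j,x\rangle^2\le\Lambda|\Delta_j|^2$. This gives

$$\mathbb E\rho_m(B_1,W)\le2\sqrt{K\Lambda}\sum_j j^{3/2}(j+1)2^{-j/2}.\qquad\square$$

**The Föllmer process.** We use the following facts (Föllmer, 1985; Lehec, 2013; Eldan & Lee, 2018). Let $\nu=f\gamma$ be a probability measure with $\mathrm{KL}(\nu\|\gamma)<\infty$. Let $X$ have the law of Brownian motion reweighted by $f(X_1)$.

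- The process $X$ is Markov and $X_1\sim\nu$. The vector $X_t$ has the law $\nu^{(t)}$ of $tX_1+\sqrt{t(1-t)}\,\zeta$.
- We have $X_t=B_t+\int_0^tV_r\,dr$, where $B$ is a Brownian motion for the filtration of $X$ and $V_t=\mathbb E[X_1-X_t\mid X_t]/(1-t)$.
- The drift $V$ is a martingale on $[0,1)$, and $\mathbb E\int_0^t|V_r|^2dr=2\,\mathrm{KL}(\nu^{(t)}\|\mathcal N(0,tI))$.

Call $\nu$ *$K$-reachable* if $\mathrm{KL}(\nu^{(t_j)}\|\mathcal N(0,t_jI))\le Kj$ for all $j\ge1$. By data processing, this always holds with $K=\mathrm{KL}(\nu\|\gamma)$.

**Lemma 2.** *If $\nu$ is $K$-reachable, its Föllmer process satisfies $\mathbb E\rho_m(B_1,X_1)\le C\sqrt{K\Lambda}$ for every $m$.*

*Proof.* Let $\Delta_j=\int_{t_{j-1}}^{t_j}V_r\,dr$. By the Cauchy–Schwarz inequality, $\mathbb E|\Delta_j|^2\le3\cdot4^{-j}\cdot2Kj$. Apply Lemma 1. $\square$

With $K=\mathrm{KL}(\nu\|\gamma)$, this is a version of Marton's (1986) transportation inequality for the signs of correlated Gaussians.

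### B.2. Analysis of Algorithm 1

**Lemma 3.** *Let $\nu$ be the law of a draw from $\gamma$ conditioned on being accepted by the test. Suppose that $\nu$ is $K$-reachable, and run Algorithm 1 on $g\sim\gamma$.*

(a) *The output is within total variation distance $2\varepsilon$ of an accepted draw from $\gamma$ with its certificate.*

(b) *The output vector $X_1$ satisfies $\mathbb E\rho_m(g,X_1)\le C(\sqrt{K\Lambda}+\varepsilon)$ for every $m$, where an abort counts as $\rho_m=1$.*

*Proof.* We compare the algorithm with the Föllmer process through Girsanov's theorem, as is usual for diffusion samplers (Chen et al., 2023).

*The real experiment.* Run the algorithm without aborting. Hold $\widehat V$ constant between grid times, so that $X_t=\beta_t+\int_0^t\widehat V_r\,dr$ on $[0,T]$. The algorithm uses $\beta$ only on $[0,T]$. Hence

$$g=X_T-\int_0^T\widehat V_t\,dt+\varepsilon\zeta,\tag{2}$$

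where $\varepsilon\zeta=\beta_1-\beta_T$ is independent of the run.

*The ideal experiment.* Let $X$ be the Föllmer process of $\nu$. The subroutine $\mathrm{Complete}(t,X_t)$ samples exactly from the law of $X_1$ given $X_t$. At each grid time, compute $\widehat V_t$ from fresh runs of this subroutine, without affecting $X$. Generate $X_1$ and its certificate by $\mathrm{Complete}(T,X_T)$, and fill in $[T,1]$ with a Brownian bridge. Define $g$ by (2).

*Comparison.* In the ideal experiment, the path has density at most $1/p$ with respect to Brownian motion. So $\mathbb E|X_1-X_t|^2\le d(1-t)/p$.

Put $L=d/(p\varepsilon^2)$. Then $\mathbb E|V_t|^2\le L$ for $t\le T$. At grid times, $\widehat V_t$ is an average of $M$ conditionally independent unbiased estimates of $V_t$, so $\mathbb E|\widehat V_t-V_t|^2\le L/M$.

For a grid time $t$ and $r\in[t,t+\delta]$, the martingale property gives

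$$\mathbb E|V_r-V_t|^2\le\mathbb E|V_{t+\delta}|^2-\mathbb E|V_t|^2 .$$

These bounds telescope, and therefore

$$\mathbb E\int_0^T|V_t-\widehat V_t|^2dt\le2\delta L+2L/M\le4\varepsilon^2.\tag{3}$$

The two experiments differ only in the drift of $X$ on $[0,T]$. By the chain rule and Girsanov's theorem, the relative entropy of the ideal experiment with respect to the real one is half the left side of (3). Pinsker's inequality bounds their total variation distance by $\varepsilon$.

*Number of tests.* Let $h_t(w)$ be the probability that a draw from $\mathcal N(w,(1-t)I)$ is accepted. In the ideal experiment, $X_t$ has density $h_t/h_0(0)$ with respect to $\mathcal N(0,tI)$. Each completion thus uses $\mathbb E[1/h_t(X_t)]=1/h_0(0)\le1/p$ tests on average.

There are $M^2+1$ completions. By Markov's inequality, the budget is exceeded with probability at most $\varepsilon$. The joint law of the input and output of Algorithm 1 is therefore within $2\varepsilon$ of the ideal one. This proves (a), and it suffices to prove (b) in the ideal experiment.

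*Disagreement.* Let $B'$ equal $B$ on $[0,T]$ and continue as an independent Brownian motion with total increment $\varepsilon\zeta$. Given the current state, the completions are independent of the future of $X$. So $B'$ remains a Brownian motion when the variables $\widehat V_t$ are added to the filtration.

By (2), $g=B'_1+\int_0^T(V_t-\widehat V_t)\,dt$. Split this integral at the times $t_j$. By (3), the $j$-th piece has second moment at most $12\varepsilon^24^{-j}$. Lemma 1 gives $\mathbb E\rho_m(g,B'_1)\le C\varepsilon$.

Given $B_T$, the vectors $B_1$ and $B'_1$ are independent with law $\mathcal N(B_T,\varepsilon^2I)$. By (1), they disagree at $x$ with probability at most

$$\tfrac12\,\mathbb E\exp\Big(-\frac{(m(x)+\langle B_T,x\rangle)^2}{2\varepsilon^2}\Big)\le\frac\varepsilon2 .$$

Lemma 2 bounds $\mathbb E\rho_m(B_1,X_1)$, and the triangle inequality gives (b). $\square$

### B.3. Every Slice Search Is Reachable

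Let $G$ be a standard Gaussian matrix, and let $\nu_j$ be the law of $G\theta_j(G)$. Since $G\alpha\sim\gamma$ for each fixed unit vector $\alpha$, we have

$$\nu_j\le|\mathcal A_j|\,\gamma\quad\text{as measures}.\tag{4}$$

**Lemma 4.** *For every slice search, $\nu_J$ is $Ck$-reachable, with $C$ independent of $J$.*

*Proof.* We use Talagrand's (1996) inequality $\mathcal W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$ for the quadratic Wasserstein distance. The midpoint decomposition below comes from Schechtman's (1989) proof of Dvoretzky's theorem.

*Neighbouring scales.* Fix $\alpha,\alpha'$ such that the event $E=\{\theta_j(G)=\alpha,\ \theta_{j+1}(G)=\alpha'\}$ has positive probability. Then $\eta=|\alpha-\alpha'|/2\le2^{-j}$. If $\eta>0$, put

$$U=G(\alpha+\alpha')/2,\qquad Z=G(\alpha-\alpha')/(2\eta).$$

Then $G\alpha=U+\eta Z$ and $G\alpha'=U-\eta Z$. The vectors $\alpha+\alpha'$ and $\alpha-\alpha'$ are orthogonal. Before conditioning, $Z$ therefore has law $\gamma$ and is independent of $U$.

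Let $\mu_U$ be the law of $Z$ given $U$ and $E$. The chain rule gives

$$\mathbb E\big[\mathrm{KL}(\mu_U\|\gamma)\mid E\big]\le\log(1/\mathbb P[E]).$$

Since $\gamma$ is symmetric, the squared $\mathcal W_2$ distance between $\mu_U$ and its reflection through the origin is at most $8\,\mathrm{KL}(\mu_U\|\gamma)$. Keeping $U$ fixed, we can thus couple the laws of $G\alpha$ and $G\alpha'$ given $E$ at squared cost $8\eta^2\log(1/\mathbb P[E])$. This also holds when $\eta=0$.

Averaging over $(\alpha,\alpha')$ gives

$$\mathcal W_2(\nu_j,\nu_{j+1})^2\le8\cdot4^{-j}\log\big(|\mathcal A_j||\mathcal A_{j+1}|\big)\le Ckj4^{-j}.$$

By the triangle inequality, $\mathcal W_2(\nu_j,\nu_J)^2\le Ckj4^{-j}$ for all $j\le J$.

*Entropy at time $t=t_j$.* If $j\ge J$, data processing and (4) bound the relative entropy by $\log|\mathcal A_J|\le5kj$.

If $j<J$, couple $\nu_J$ and $\nu_j$ optimally. Joint convexity of the relative entropy gives

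$$\mathrm{KL}\big(\nu_J^{(t)}\,\big\|\,\nu_j^{(t)}\big)\le\frac{t^2\,\mathcal W_2(\nu_j,\nu_J)^2}{2t(1-t)}\le Ckj .$$

By (4), $\nu_j^{(t)}\le|\mathcal A_j|\,\mathcal N(0,tI)$. Hence

$$\mathrm{KL}\big(\nu_J^{(t)}\,\big\|\,\mathcal N(0,tI)\big)\le Ckj+\log|\mathcal A_j|\le (C+5)kj.\qquad\square$$

### B.4. Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* (i) If $x$ has a density, each $q_a$ is continuous away from $0$ and satisfies $q_a(-w)=1-q_a(w)$. For $G$ of rank $k+1$, the map

$$\alpha\mapsto\big(q_a(G\alpha)-q_0(G\alpha)\big)_{a=1}^k$$

is therefore continuous and odd on the unit sphere of $\mathbb R^{k+1}$. By the Borsuk–Ulam theorem, it has a zero. The lexicographically smallest zero is a measurable function of $G$.

(ii) Every matrix $G$ that is tested has a density given the past. So the output is almost surely $\tau$-fair.

If the test receives $w\sim\gamma$, then $G$ is standard Gaussian and independent of $\alpha$, and $w=G\alpha$. The test accepts with probability exactly $1/|\mathcal A_J|$, and acceptance is independent of $G$. An accepted draw with its certificate thus has the law of

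$$(X,W)=\big(G\theta_J(G),\,G\theta(G)\big),\qquad G\text{ standard Gaussian}.$$

For this pair and any fixed $x$,

$$\mathbb E|\langle W-X,x\rangle|\le2^{-J}\,\mathbb E|G^\top x|\le\Lambda\sqrt{k+1}.$$

Let $r=\sqrt{k\Lambda}$. By Markov's inequality, $|\langle W-X,x\rangle|>r$ has probability at most $\sqrt{2\Lambda}$. For the output $(X,W)$ of Algorithm 1, Lemma 3(a) shows that this event or an abort has probability at most $\sqrt{2\Lambda}+2\varepsilon$.

Suppose that $|\langle g,x\rangle|>r$, that $|\langle W-X,x\rangle|\le r$, and that $g$ and $X$ agree at $x$ for both constant offsets $r$ and $-r$. Then $g$ and $W$ agree at $x$ for the offset $0$. Hence

$$\mathbb E\rho_0(g,W)\le\mathbb E\rho_r(g,X)+\mathbb E\rho_{-r}(g,X)+r+\sqrt{2\Lambda}+2\varepsilon .$$

By Lemmas 3(b) and 4, the right side is at most $C\sqrt{k\Lambda}$.

Finally, $1/p\le(10/\Lambda)^{k+1}\le(10d)^{k+1}$ and $1/\varepsilon\le2\sqrt d$. The number of tests is $O(d^2p^{-3}\varepsilon^{-9})=d^{O(k)}$. Building and scanning $\mathcal A_J$ also takes $d^{O(k)}$ operations. $\square$

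*Proof of Corollary 1.* Let $F$ be measurable and $1$-Lipschitz for $\rho_0$, as are $\pi$ and $\pm p_aq_a$. By Lemma 2, every $\nu$ satisfies

$$\mathbb E_\nu F\le\mathbb E_\gamma F+C\sqrt{\Lambda\,\mathrm{KL}(\nu\|\gamma)}.$$

For (i), let $\nu$ be $\gamma$ conditioned on $E=\{F\ge\mathbb E_\gamma F+t\}$. This gives $t\le C\sqrt{\Lambda\log(1/\gamma(E))}$. Now take $F=\pi$ and use Theorem 1.

For (ii), let $\nu$ be the law of $g$ given $\Xi$, and let $F$ be the price for the groups selected by $\Xi$. The mean of $\mathrm{KL}(\nu\|\gamma)$ is $I$. Theorem 1 and Jensen's inequality give the claim. $\square$

### B.5. Proof of Theorem 2 and Corollary 2

Projecting Brownian increments to preserve linear constraints is familiar from discrepancy theory (Lovett & Meka, 2015) and stochastic localization (Eldan, 2013; Klartag, 2017). Our constraints are not linear, so we must bound the second-order error.

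*Proof of Theorem 2.* Write $h_i=v_i-v_{i+1}$ and $Y_i=m(x)+\langle w_i,x\rangle$. Let $\mathbb E_i$ denote expectation given $B$ up to time $1-v_i$. Since $N\ge4$ and $\Pi_i$ has rank at most $\ell$,

$$h_i/v_{i+1}=4^{1/N}-1\le2/N,\qquad\mathbb E_x|\Pi_ix|^2\le\ell\Lambda.\tag{5}$$

*Disagreement.* We have $W=B_1+\sum_{j\le J}\Delta_j$, where $\Delta_j=-\sum_{(j-1)N\le i<jN}\Pi_i\xi_i$. This vector is known at time $t_j$. Its summands are martingale differences, so $\mathbb E|\Delta_j|^2\le3\ell4^{-j}$. Lemma 1 gives the second bound.

*One step.* Consider the functions

$$P(r,v)=\Phi(r/\sqrt v),\qquad Q(r,v)=\sqrt{v_n/v}\;e^{-r^2/(2v)}.$$

For $v\ge v_n$, differentiation gives

$$|\partial_vP|\le\frac1{8v},\qquad|\partial_r^2P|\le\frac1{4v},\qquad|\partial_vQ|\le\frac1{2v}.$$

For both functions, averaging over centred Gaussian noise of variance $\sigma^2$ in $r$ is the same as adding $\sigma^2$ to $v$. Given the past, $Y_{i+1}-Y_i$ is a centred Gaussian with variance $h_i(1-|\Pi_ix|^2)$. So, for $F\in\{P,Q\}$,

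$$\mathbb E_iF(Y_{i+1},v_{i+1})=F\big(Y_i,\ v_i-h_i|\Pi_ix|^2\big).\tag{6}$$

Define $H_i(w)=\mathbb E_z[c(z)P(m(x)+\langle w,x\rangle,v_i)]$, so that $H_0(w_0)=\widetilde S$. We split $S(W)-\widetilde S$ into three terms.

*Drift.* By (5) and (6),

$$\big\|\mathbb E_iH_{i+1}(w_{i+1})-H_i(w_i)\big\|_1\le\frac{\ell\Lambda}{4N}.$$

Over all $JN$ steps, the drift is at most $J\ell\Lambda/4$.

*Fluctuation.* Let $R_i=H_{i+1}(w_{i+1})-H_{i+1}(w_i)$. The Jacobian of $H_{i+1}$ at $w_i$ is a multiple of $A_i$, and $A_i(w_{i+1}-w_i)=0$. Taylor's formula gives

$$|R_i|\le\frac{\mathbb E_x(Y_{i+1}-Y_i)^2}{8v_{i+1}},\qquad\text{so}\qquad\mathbb E|R_i|^2\le\frac{3h_i^2}{64v_{i+1}^2}\le\frac3{16N^2}.$$

The martingale part of $H_n(w_n)-H_0(w_0)$ is $\sum_i(R_i-\mathbb E_iR_i)$. Its expected $\ell_1$ norm is at most

$$\sqrt\ell\,\sqrt{3J/(16N)}\le\tfrac12\Lambda\sqrt{\ell J},$$

because $N^{-1/2}=2^{-J}\le\Lambda$.

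*Last step.* Given the past, $W$ accepts $x$ with probability $P(Y_n,v_n)$. By (1),

$$\mathbb E\|S(W)-H_n(w_n)\|_1\le\tfrac12\,\mathbb E\,\mathbb E_xQ(Y_n,v_n).$$

We have $Q(Y_0,1)\le\sqrt{v_n}\le\Lambda$. By (5) and (6), each step increases the mean of $Q$ by at most $\ell\Lambda/N$. The last step thus contributes at most $(\Lambda+J\ell\Lambda)/2$.

The three terms sum to at most $2J\ell\Lambda$. The number of projections is $J4^J\le4J/\Lambda^2$. $\square$

*Proof of Corollary 2.* Apply Theorem 2 with $c(z)$ equal to the indicator vector of $(s,y)$, so that $\ell=2k+2$. For the converse, $\Phi\big(t(\langle u,x\rangle+b)-\sqrt t\big)$ converges pointwise to $\mathbb I_{\langle u,x\rangle+b>0}$ as $t\to\infty$. Dominated convergence finishes the proof. $\square$

### B.6. Proof of Theorem 3

By assumption, $\mathrm{DDP}(g)$ has mean zero. It lies in $[-1,1]$, so by Markov's inequality each of the sets

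$$E_+=\{w:\mathrm{DDP}(w)\le\tau/2\},\qquad E_-=\{w:\mathrm{DDP}(w)\ge-\tau/2\}$$

has Gaussian measure at least $\tau/3$. The Gaussian measure conditioned on either set is thus $\log(3/\tau)$-reachable.

Run Algorithm 1 once with each membership test, using $p=\tau/3$ and $\varepsilon=\sqrt\Lambda/2$. By Lemma 3, the outputs $X^\pm\in E_\pm$ satisfy

$$\mathbb E\rho_m(g,X^\pm)\le C\sqrt{\Lambda\log(3/\tau)},$$

where an abort counts as $1$. Choose $W$ as follows.

- If a run aborts, return $W=-u$. This classifier is constant, hence fair.
- Otherwise, if $|\mathrm{DDP}(g)|\le\tau$, return $g$.
- If $\mathrm{DDP}(g)>\tau$, bisect the segment from $g$ to $X^+$ for the value $3\tau/4$, and stop at the first $\tau$-fair point. The case $\mathrm{DDP}(g)<-\tau$ is symmetric.

Given $g$, the vectors $X^\pm$ have densities, and $d\ge2$. So the segment almost surely avoids $-u$. The DDP is then continuous on it, and the bisection terminates.

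Along a segment, each prediction changes at most once. Therefore $\rho_m(g,W)\le\rho_m(g,X^+)+\rho_m(g,X^-)$, which gives the bound. The last claim holds because the expected error of $g$ equals the relaxed error of $m$. $\square$

### B.7. Proof of Proposition 1

For the first two parts, write $d=(k+1)n$. Give the groups equal mass, and let each be uniform on its own $n$ standard basis vectors. Then $\Lambda=1/d$.

(i) We use the base rate argument of Zhao & Gordon (2019). Any classifier with common acceptance rate $q$ disagrees with $g$ with probability at least

$$\frac1{k+1}\sum_a|q_a(g)-q|\ \ge\ \frac1{2(k+1)}\sum_a|q_a(g)-q_{a+1}(g)|,$$

with indices taken modulo $k+1$. Each difference on the right is a sum of $2n$ independent signs divided by $2n$. By Khintchine's inequality, its expected absolute value is at least $1/(2\sqrt n)$. The right side thus has mean at least $1/(4\sqrt n)$.

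Now replace each basis vector by the uniform distribution on a small cap around it. The features then have a density, and by symmetry $\Lambda$ is still $1/d$. As the caps shrink, each $q_a(g)$ converges almost surely to its former value. For small enough caps, the mean is at least $1/(5\sqrt n)=\frac15\sqrt{(k+1)\Lambda}$.

(ii) Keep the basis vectors. Let $c$ be the indicator vector of the group, and let $m=\Phi^{-1}(1/(2n))$. Every $q_a(w)$ is a multiple of $1/n$. Hence $\|S(w)-\widetilde S\|_1\ge1/(2n)=\ell\Lambda/2$.

(iii) Let $\sigma$ be the uniform probability measure on the sphere. Give the three groups the densities $1$, $\ 1+x_1$ and $1+x_1^2-1/d$. They are bounded by $2$, so $\Lambda\le2/d$.

A linear classifier whose acceptance rate is not $0$ or $1$ accepts a cap $E=\{\langle w,x\rangle>t\}$ with $|w|=1$ and $|t|<1$. By symmetry around $w$,

$$\int_Ex\,d\sigma=\kappa_1w,\qquad\int_E(xx^\top-I/d)\,d\sigma=\kappa_2\,(ww^\top-I/d).$$

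Here $\kappa_1>0$, and $\kappa_2$ is a positive multiple of

$$\int_t^1(r^2-1/d)(1-r^2)^{(d-3)/2}\,dr=\frac{t\,(1-t^2)^{(d-1)/2}}d .$$

Thus $q_1-q_0=\kappa_1w_1$ and $q_2-q_0=\kappa_2(w_1^2-1/d)$. Fairness forces $w_1=0$, and then $\kappa_2=0$. Hence $t=0$, and the acceptance rate is $1/2$. $\square$
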